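# On Index Policies for Robust Arm-Acquiring Tax Problems and Queue Overflow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the arm-acquiring tax problem, arms arrive in discrete time, move by a Markov chain when played, and are taxed until they leave. The player may play $k$ arms per stage. We study the tax due at a given stage when nature can adaptively distort transitions and arrivals, at an undiscounted relative entropy penalty with one common parameter. For finitely many states, we show that a state-based index policy is within $Ck$ of optimal, where $C$ does not depend on the stage, the initial population or the arrival process. We then take i.i.d. bounded arrival batches, which are sometimes empty, sometimes exceed capacity, and are below capacity on average. For finitely many states and a critical value of the penalty parameter, the index policy minimizes the long-run probability that the tax reaches $b$, up to a constant factor, for all $b\ge1$ at once. For countably many states and taxes bounded away from zero and infinity, the same policy with a fixed cutoff attains the optimal exponential decay rate. This determines the best decay rate of the queue length in such a $k$-server queue for every job size distribution with finite mean, including heavy-tailed ones.

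## 1 Introduction

### 1.1 Arm-Acquiring Bandit and Tax Problems

Gittins [9] solved the multi-armed bandit problem by attaching an index to each state and playing an arm of largest index. Whittle [23] allowed new arms to arrive. In the *tax problem* of Klimov [13] and Varaiya et al. [20], the arms present are charged according to their states. One may think of arms as jobs, plays as units of service, and the tax as a weighted queue length.

With one server and memoryless arrivals, an index policy minimizes the mean tax. With several servers such policies are in general only nearly optimal; see Glazebrook and Niño-Mora [10] and Scully et al. [17].

### 1.2 Robust and Risk-Sensitive Problems

Kim and Lim [12] and Caro and Das Gupta [4] let an adversary, nature, alter the transition probabilities. Their robust indices are not optimal in general. Cohen and Treetanthiploet [6] recover an index theorem under a weaker notion of optimality.

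Yu [24] combined relative entropy penalties with arrivals and conjectured that a state-based index policy is optimal. He also formulated a robust tax problem, and treated the case where an arm of every state arrives at every stage. We ask how much of the index theorem survives when nothing is assumed about arrivals.

An entropy penalty turns the robust tax into an exponential moment, so the question is closely tied to rare large backlogs. The closest result we know is by Atar, Goswami and Shwartz [3]. For the multiclass M/M/1 queue with large enough cost coefficients, they show that a priority policy is asymptotically optimal on the large deviation scale. Related asymptotic results appear in [1, 2, 5], and optimal decay rates for other queueing models in [19, 21].

For one server, the whole queue length distribution can be minimized when job sizes are known [16] or have monotone hazard rates [15]. Harlev et al. [11] use an index to optimize the tail of the *response time* for light-tailed jobs. We know of no earlier solution for the tail of the queue length with general jobs.

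### 1.3 Results

We prove three theorems, each for any number $k$ of plays per stage.

1. For finitely many states and arbitrary exogenous arrivals, an index policy minimizes the robust tax at every stage up to an additive $Ck$ (Theorem 4.1). No policy that is independent of the horizon can improve the order $k$.
2. For finitely many states and i.i.d. arrivals satisfying Assumption 2.2, the least long-run probability of a tax of at least $b$ has exact order $b^{m-1}e^{-\gamma^*b}$. The constants $m$ and $\gamma^*$ are computed from a one-arm stopping problem, and one index policy attains this order (Theorem 4.2).
3. Under the same assumption, the optimal decay rate is still $\gamma^*$ for countably many states, with taxes bounded away from zero and infinity (Theorem 5.1).

Our criterion differs from that of [24]. It is undiscounted, has one penalty parameter, and concerns the tax at a given stage. Section 5.2 deduces an approximate, undiscounted form of Yu's conjecture for total rewards. We do not claim the conjecture itself.

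Indices for multiplicative criteria go back to Nash [14] and Denardo et al. [7]. Our proof of Theorem 4.1 uses Weber's prevailing charge [22] to build a change of measure that does not depend on the policy. A resampling argument then compares the index policy with a pathwise lower bound.

## 2 Formulation

### 2.1 Robust Tax Problem

Let $\mathbb X$ be a finite or countable set of states, and let $\partial$ be an extra state meaning that the arm has left. A played arm moves by a transition matrix $\kappa$, independently of other arms and of arrivals. Unplayed arms stay frozen. We write $X_0,X_1,\dots$ for the successive states of one arm. Its *lifetime* $S=\min\{u:X_u=\partial\}$ is assumed finite almost surely from every state.

An arm in state $x$ is taxed $h(x)$, where
$$0<\underline h\le h(x)\le\bar h<\infty\quad(x\in\mathbb X),\qquad h(\partial)=0 .$$

The *state vector* $n_s$ counts the arms in each state at time $s$, and $n_0=0$. At stage $s$ a finite batch $w_s$ arrives, the player plays at most $k$ distinct arms, and the result is $n_{s+1}$. An initial population can be included in $w_0$. The tax at time $t$ is
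$$H_t=\sum_x h(x)n_t(x).$$

Let $\mathcal F_s$ be the history before the arrival of $w_s$. A *policy* $\pi$ chooses the arms at stage $s$ as a function of this history and $w_s$. Our lower bounds are uniform in $\pi$, so they extend to randomized policies by conditioning on the random seed.

**Definition 2.1.** *Let $P^\pi$ be the law of the history up to time $t$, and let $I$ denote relative entropy. For a penalty parameter $\theta>0$, the* robust tax *is*
$$T_t(\pi)=\sup_{Q:\,I(Q\|P^\pi)<\infty}\big\{\mathbb E_Q H_t-\theta I(Q\|P^\pi)\big\}. \tag{2.1}$$

By the chain rule for relative entropy, this is the game in which nature adaptively chooses the law of each batch and each transition, paying $\theta$ times the one-step relative entropy. The variational formula (Dupuis and Ellis [8], Proposition 1.4.2, with monotone convergence) states that
$$T_t(\pi)=\theta\log\mathbb E^\pi e^{\gamma H_t},\qquad \gamma=1/\theta. \tag{2.2}$$

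### 2.2 Overflow Problem

The lower and upper *overflow probabilities* of a policy are
$$\underline p^\pi(b)=\liminf_{N\to\infty}\frac1N\sum_{t<N}P^\pi(H_t\ge b),\qquad \bar p^\pi(b)=\limsup_{N\to\infty}\frac1N\sum_{t<N}P^\pi(H_t\ge b).$$
We study them under the following assumption, which Theorem 4.1 does not need.

**Assumption 2.2.** *The batches are i.i.d. copies of a batch $w$ that has at most $B$ arms and is empty with positive probability. The total lifetime $W$ of its arms satisfies $\mathbb EW<k$ and $P(W>k)>0$.*

For a positive function $\psi$ with $\psi(\partial)=1$, we write
$$\psi^n=\prod_x\psi(x)^{n(x)},\qquad \kappa\psi(x)=\sum_{y\in\mathbb X\cup\{\partial\}}\kappa(x,y)\psi(y).$$
We also set $f=e^{\gamma h}$ and $\bar f=e^{\gamma\bar h}$, so that $e^{\gamma H_t}=f^{n_t}$.

## 3 Properties of the One-Arm Value Function

Fix $\gamma>0$. For a *price* $\beta\ge0$ per play, let
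$$\phi_\beta(x)=\inf_{0\le\tau\le S}\mathbb E_x\big[e^{\beta\tau}f(X_\tau)\big], \tag{3.1}$$
where $\tau$ ranges over stopping times. Clearly $1\le\phi_\beta\le f$, $\phi_0=1$, and $\phi_\beta$ is nondecreasing in $\beta$.

**Lemma 3.1.** *The value $\phi_\beta(x)$ is continuous in $\beta$. For each $x\in\mathbb X$ there is a unique number $g(x)\in(0,\gamma\bar h]$, called the* index *of $x$, with $e^{g(x)}\kappa\phi_{g(x)}(x)=f(x)$. Moreover,*
$$\begin{aligned}\phi_\beta(x)&=e^\beta\kappa\phi_\beta(x) &&\text{if }\beta\le g(x),\\ \phi_\beta(x)&=f(x)\le e^\beta\kappa\phi_\beta(x)&&\text{if }\beta\ge g(x).\end{aligned}\tag{3.2}$$
*Set $g(\partial)=0$. For $\beta>0$, the infimum in (3.1) is attained at $\tau_\beta=\min\{u:g(X_u)<\beta\}$.*

*Proof.* Value iteration started at $f$ decreases to a solution of
$$\psi=\min\{f,e^\beta\kappa\psi\}\ \text{ on }\mathbb X,\qquad 1\le\psi\le f. \tag{3.3}$$
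Let $\psi$ be any solution. Let $\tau\le S$ be any stopping time such that $\psi=e^\beta\kappa\psi$ at the states before $\tau$ and $\psi(X_\tau)=f(X_\tau)$. The first visit to $\{\psi=f\}$ is one such time. Then
$$\psi(x)=\mathbb E_x\big[e^{\beta(\tau\wedge u)}\psi(X_{\tau\wedge u})\big]\quad\text{for all }u.$$
Hence $\mathbb E_xe^{\beta\tau}\le\bar f$, and dominated convergence gives $\psi(x)=\mathbb E_x[e^{\beta\tau}f(X_\tau)]$.

The process $e^{\beta u}\psi(X_u)$ is a submartingale up to $S$. By dominated convergence again, every stopping time of finite cost costs at least $\psi(x)$. Thus $\psi=\phi_\beta$ and $\tau$ is optimal.

The one-sided limits of $\phi_\beta$ in $\beta$ also solve (3.3), which proves continuity. The function $\beta\mapsto e^\beta\kappa\phi_\beta(x)$ is continuous, strictly increasing, at least $e^\beta$, and equal to $1<f(x)$ at zero. This gives $g(x)$ and (3.2). By (3.2), $\tau_\beta$ is a stopping time of the kind considered above. □

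**Remark.** *Suppose $h=1$. If the state $x$ is the known remaining size of a job, then $\phi_\beta(x)=e^{\min\{\beta x,\gamma\}}$ and $g(x)=\gamma/x$. A job of unknown size is modeled by taking its attained service as the state.*

The next lemma supplies the estimates needed for infinite state spaces. Define
$$\chi_\beta(x)=\mathbb E_x\big[e^{\beta\tau_\beta}\bar f^{\,\mathbf 1\{\tau_\beta<S\}}\big].$$
Then $\phi_\beta\le\chi_\beta\le\bar f^2$. On $\mathbb X$ we have $\chi_\beta=e^\beta\kappa\chi_\beta$ where $g\ge\beta$, and $\chi_\beta=\bar f$ elsewhere.

**Lemma 3.2.** *(1) If $0<\beta'<\beta$ and $\bar f(1-\beta'/\beta)\le\varepsilon<1$, then $\phi_{\beta'}\ge\phi_\beta^{1-\varepsilon}$.*

*(2) Under Assumption 2.2, there is $\delta>0$ such that $\mathbb E\chi_\beta^w\le e^{(k-\delta)\beta}$ for all small $\beta>0$.*

*Proof.* (1) Put $\psi=(\phi_{\beta'}-\varepsilon)/(1-\varepsilon)$, so $\psi\ge\phi_{\beta'}$. By convexity, $(e^{\beta-\beta'}-1)\bar f\le\varepsilon(e^\beta-1)$. Therefore, where $g\ge\beta'$,
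$$e^\beta\kappa\psi=\frac{e^{\beta-\beta'}\phi_{\beta'}-\varepsilon e^\beta}{1-\varepsilon}\le\psi .$$
Elsewhere $\psi\ge f$. Stopping the supermartingale $e^{\beta u}\psi(X_u)$ at $\tau_{\beta'}$ gives $\phi_\beta\le\psi$. Thus $\phi_{\beta'}\ge(1-\varepsilon)\phi_\beta+\varepsilon\ge\phi_\beta^{1-\varepsilon}$.

(2) Every possible arrival state $x$ has $\mathbb E_xS<\infty$. For $\tau=S\wedge\lfloor1/\beta\rfloor$, the quantity $(e^{\beta\tau}f(X_\tau)-1)/\beta$ is at most $e\bar fS$ and tends to $S$ as $\beta\downarrow0$. Hence
$$\frac{\phi_\beta(x)-1}{\beta}\le e\bar f\,\mathbb E_xS,\qquad\limsup_{\beta\downarrow0}\frac{\phi_\beta(x)-1}{\beta}\le\mathbb E_xS. \tag{3.4}$$
Let $\zeta_\beta(x)=\mathbb E_x[e^{\beta\tau_\beta};\tau_\beta<S]$. Then
$$\phi_\beta(x)\ge1+\beta\mathbb E_x\tau_\beta+\gamma\underline h\,\zeta_\beta(x),\qquad\chi_\beta\le\phi_\beta+\bar f\zeta_\beta .$$
Since $g>0$ on $\mathbb X$, we have $\tau_\beta\uparrow S$. So $\zeta_\beta(x)/\beta\to0$ and $(\chi_\beta(x)-1)/\beta\to\mathbb E_xS$. Both ratios are at most a constant times $\mathbb E_xS$. As $\chi_\beta$ and the batch size are bounded, dominated convergence gives $(\mathbb E\chi_\beta^w-1)/\beta\to\mathbb EW<k$. □

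Under Assumption 2.2, we now let $\gamma$ vary and define
$$\Lambda(\gamma,\beta)=\log\mathbb E\phi_\beta^w,\qquad\gamma^*=\sup\{\gamma:\Lambda(\gamma,\beta)\le k\beta\text{ for all }\beta\ge0\}. \tag{3.5}$$
A price $\beta>0$ is *critical* if $\Lambda(\gamma^*,\beta)=k\beta$.

**Lemma 3.3.** *Under Assumption 2.2, we have $0<\gamma^*<\infty$ and $\Lambda(\gamma^*,\beta)\le k\beta$ for all $\beta\ge 0$. A critical price exists. If $\mathbb X$ is finite, every critical price is the index of some state at $\gamma=\gamma^*$.*

*Proof.* The function $\Lambda$ is continuous in $\beta$ and at most $B\gamma\bar h$. It is nondecreasing and $B\bar h$-Lipschitz in $\gamma$. Fix $\gamma_0>0$. By Lemma 3.2(2), there is $\beta'>0$ such that, for $\gamma\le\gamma_0$, the inequality $\Lambda(\gamma,\beta)>k\beta$ forces
$$\beta'\le\beta\le B\gamma\bar h/k. \tag{3.6}$$
This interval is empty for small $\gamma$, so $\gamma^*>0$.

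Since $\phi_\beta(x)\ge\mathbb E_x\min\{e^{\beta S},e^{\gamma\underline h}\}$, we have $\lim_{\gamma\to\infty}\Lambda(\gamma,\beta)\ge\log\mathbb Ee^{\beta W}$. This exceeds $k\beta$ for large $\beta$, so $\gamma^*<\infty$. The inequality at $\gamma^*$ follows by continuity. As $\gamma\downarrow\gamma^*$, violating prices have a positive limit point by (3.6), and that point is critical.

Finally, let $\mathbb X$ be finite. On an open interval of positive prices containing no index value, $\tau_\beta$ does not depend on $\beta$. There $e^{-k\beta}\mathbb E\phi_\beta^w$ is a positive mixture of exponentials in $\beta$, including the term $P(w=0)e^{-k\beta}$. It is strictly convex and at most $1$, so it cannot equal $1$. □

## 4 State-Based Index Policy

The *index policy* $\pi_\gamma$ plays the $k$ arms with the largest values of $g$, or all arms if fewer than $k$ are present. Ties are broken by any fixed rule.

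When $\mathbb X$ is finite, let $\beta_1<\dots<\beta_d$ be the distinct index values. Put $\beta_0=0$ and $\Delta_l=\beta_l-\beta_{l-1}$. Call a time $s$ *$l$-slack* if $s=0$, or if fewer than $k$ arms of index at least $\beta_l$ were played at stage $s-1$. In the latter case $\pi_\gamma$ left no such arm unplayed. Hence, as in mean-value analyses such as [17],
$$\text{at an $l$-slack time, at most $k$ arms have index at least $\beta_l$.} \tag{4.1}$$

Given $t$, let $t_l$ be the last $l$-slack time in $[0,t]$, and set $t_{d+1}=t$. Then $t_1\le\dots\le t_{d+1}$.

### 4.1 Robust Tax

**Theorem 4.1.** *Let $\mathbb X$ be finite and $\gamma=1/\theta$. There is a constant $C$, depending only on $\kappa$, $h$ and $\theta$, such that*
$$T_t(\pi_\gamma)\le T_t(\pi)+Ck$$
*for every $k$, every $t$, every arrival process independent of the arms' moves, and every policy $\pi$. This holds even if $\pi$ knows all arrivals in advance.*

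*Proof.* By (2.2), it suffices to fix the arrival sequence and prove
$$\mathbb E^{\pi_\gamma}e^{\gamma H_t}\le e^{\gamma Ck}\,\mathbb E^\pi e^{\gamma H_t}. \tag{4.2}$$
Put $F=\prod_{s<t}f^{w_s}$.

*Step 1: a lower bound for every policy.* Give each arm a price, equal to its index on arrival. When an arm with price $p$ moves to $y$, its price becomes $p\wedge g(y)$. A price never exceeds the current index, so by (3.2),
$$\kappa_p(x,y)=e^p\kappa(x,y)\frac{\phi_p(y)}{\phi_p(x)}$$
is a transition probability. Also $\phi_{p\wedge g(y)}(y)=\phi_p(y)$.

Let $\tilde P$ be the law under which the (state, price) paths of the arms are independent chains driven by $\kappa_p$. These are finite chains, and $\partial$ is reachable from every pair. Their expected lifetimes are therefore at most some $D=D(\kappa,h,\theta)<\infty$.

Let $Z$ be the sum of the prices at which plays are made before time $t$. Let $(x_j,p_j)$ be the state and price of arm $j$ at time $t$. The likelihood ratio of the history telescopes:
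$$\frac{d\tilde P}{dP}=\frac{e^Z}{F}\prod_j\phi_{p_j}(x_j)\le\frac{e^{Z+\gamma H_t}}{F}. \tag{4.3}$$
Define the nondecreasing processes
$$U_l(s)=ks-\#\{\text{plays before time $s$ at a price of at least }\beta_l\}.$$
Then $Z=k\beta_dt-\Delta\cdot U(t)$.

The *$l$-work* of an arm is the number of steps of its whole path taken at a price of at least $\beta_l$. Let $A_l(s)$ be the total $l$-work of the batches $w_0,\dots,w_{s-1}$. Under every policy,
$$U_l(t)\ge U_l^*:=\max_{0\le s\le t}\{ks-A_l(s)\}.$$
Together with (4.3), this gives
$$\mathbb E^\pi e^{\gamma H_t}\ge Fe^{-k\beta_dt}\,\tilde{\mathbb E}e^{\Delta\cdot U^*}. \tag{4.4}$$

*Step 2: resetting prices.* From now on the policy is $\pi_\gamma$. Fix $i\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$, and add one rule to the evolution of prices:

> If time $s$ is $l$-slack and $U_l(s)=i_l$, every arm in $n_s$ of index at least $\beta_l$ is *reset*: its price is set equal to its index.

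Here $U$ and $Z$ are computed with the modified prices. An arm counts as reset even if its price does not change. The policy ignores prices, so its decisions are unaffected.

Since prices never exceed indices, $U_l$ strictly increases from one $l$-slack time to the next. The rule thus applies at most once for each $l$, and by (4.1) there are at most $kd$ resets.

Let $E_i$ be the event that, for every $l$, the rule applies at time $t_l$. These events cover all histories. Indeed, given a history, perform the resets at its times $t_l$ and let $i_l$ be the resulting value of $U_l(t_l)$. By induction on time and the strict increase just noted, the rule for this $i$ reproduces those resets.

On $E_i$, after the reset at $t_l$, every arm of index at least $\beta_l$ has price at least $\beta_l$. This remains true until time $t$, because each intervening stage plays $k$ such arms and no others. Hence $U(t)=i$. Also, after any resets at time $t$, every price equals the corresponding index.

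Let $P^i$ be the law of the history when arms move by $\kappa_p$ with the modified prices. Each reset adds a factor $\phi_p(x)/f(x)\ge1/\bar f$ to the equality in (4.3). So, on $E_i$,
$$\frac{dP^i}{dP}\ge\frac{\exp(k\beta_dt-\Delta\cdot i+\gamma H_t)}{F\bar f^{kd}}.$$
Summing over $i$, we obtain
$$\mathbb E^{\pi_\gamma}e^{\gamma H_t}\le\bar f^{kd}Fe^{-k\beta_dt}\sum_{i\in\mathbb N^d}e^{\Delta\cdot i}P^i(E_i). \tag{4.5}$$

*Step 3: resampling.* We realize $P^i$ as follows. Draw *reference paths* for all arms from $\tilde P$, and compute $A_l$ and $U^*$ from them. Each arm follows its reference path until its first reset. After that it moves using fresh randomness.

Let $Y$ be the total length of the unused parts of the reference paths of the reset arms. The history reveals nothing about these parts except their starting states and prices. Given the history, the mean of $Y$ is therefore at most $kdD$. So $Y\le y:=2kdD$ with conditional probability at least $1/2$.

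On $E_i$, consider an arm that arrived before time $t_l$.

- If it was not reset at or before $t_l$, it has left or has index below $\beta_l$. All its reference $l$-work has been played.
- Otherwise, each step of its reference $l$-work was played before its first reset or is counted in $Y$.

Thus $A_l(t_l)\le kt_l-i_l+Y$, and so $U_l^*\ge i_l-Y$ for every $l$. It follows that
$$P^i(E_i)\le2\tilde P\big(i_l\le U_l^*+y\text{ for all }l\big).$$
Summing $d$ geometric series gives
$$\sum_ie^{\Delta\cdot i}P^i(E_i)\le\frac{2e^{\beta_dy}}{\prod_l(1-e^{-\Delta_l})}\,\tilde{\mathbb E}e^{\Delta\cdot U^*}.$$
Combine this with (4.4), (4.5) and $\theta\beta_d\le\bar h$. We obtain (4.2) with
$$C=(1+2D)d\bar h+\theta\log2-\theta\sum_l\log(1-e^{-\Delta_l}).\qquad\square$$

**Remark.** *A loss of order $k$ is unavoidable for a policy that does not depend on $t$. Start with $k$ arms of lifetime 1 and tax 1, and $k$ arms of lifetime 2 and tax 3. A policy that plays $a$ short arms at stage 0 loses $k-a$ at time 1. By time 2 it finishes $c\le k-a$ long arms and at most $2k-2c$ short ones. It removes a tax of at most $3k-a$, whereas $3k$ is possible. One of its two losses is at least $k/2$.*

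### 4.2 Overflow Probability

From here through Section 5.1, the functions $f$, $\phi_\beta$ and $g$ are computed at $\gamma=\gamma^*$, unless stated otherwise.

**Theorem 4.2.** *Let $\mathbb X$ be finite, let Assumption 2.2 hold, and let $m$ be the number of critical prices. There are constants $0<c\le C<\infty$, depending only on $\kappa$, $h$, $k$ and the law of $w$, such that for every $b\ge1$ and every policy $\pi$,*
$$\underline p^\pi(b)\ge c\,b^{m-1}e^{-\gamma^*b},\qquad\bar p^{\pi_{\gamma^*}}(b)\le C\,b^{m-1}e^{-\gamma^*b}.$$

The competing policy may depend on $b$, while the index policy does not. We prove the lower bound in a form that also covers countable state spaces. The device of dividing by a sum of likelihood ratios comes from change-point analysis; see Siegmund and Yakir [18].

**Lemma 4.3.** *Let $\mathbb X$ be finite or countable, let Assumption 2.2 hold, and let $c_1<\dots<c_m$ be critical prices, with $m\ge1$. There is $c>0$ such that $\underline p^\pi(b)\ge c\,b^{m-1}e^{-\gamma^*b}$ for all $\pi$ and all $b\ge1$.*

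*Proof.* Put $c_0=0$. For $\beta=c_a$, define
$$\lambda_u^a=e^{-k\beta}\phi_\beta^{w_u}\prod_{x\to y}\frac{\phi_\beta(y)}{\kappa\phi_\beta(x)},$$
where the product runs over the moves made at stage $u$. Then $\lambda_u^0=1$ and $\mathbb E[\lambda_u^a\mid\mathcal F_u]=1$. Also $|\log\lambda_u^a|\le K$ for a constant $K$. By (3.2), and since there are at most $k$ moves,
$$\lambda_u^a\le\phi_\beta^{n_{u+1}}/\phi_\beta^{n_u}.$$

For integers $\mathbf s=(s_1,\dots,s_m)$ with $0\le s_1\le\dots\le s_m$, let
$$\mathbf s(u)=\#\{a:s_a\le u\},\qquad L_t^{\mathbf s}=\prod_{u<t}\lambda_u^{\mathbf s(u)}.$$
Since $\phi_\beta$ is nondecreasing in $\beta$, telescoping gives
$$L_t^{\mathbf s}\le e^{\gamma H_t}. \tag{4.6}$$

Let $Q^{\mathbf s}$ have density $L_t^{\mathbf s}$ on each $\mathcal F_t$. Under $Q^{\mathbf s}$ the batches are independent, and $w_u$ has law $q_{\mathbf s(u)}$, where
$$q_a(v)=e^{-kc_a}\phi_{c_a}^v\,P(w=v).$$
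These laws give different masses to the empty batch. So there are $\rho<1$ and $\iota>0$ with
$$\sum_v\sqrt{q_a(v)q_{a'}(v)}\le\rho\quad(a\ne a'),\qquad I(q_a\|q_0)\ge\iota\quad(a\ge1).$$

Define
$$R^{\mathbf s}=\sum_{\mathbf s'}\prod_{u\ge0}\frac{q_{\mathbf s'(u)}(w_u)}{q_{\mathbf s(u)}(w_u)}.$$
The functions $\mathbf s(\cdot)$ and $\mathbf s'(\cdot)$ differ at finitely many stages, and at no fewer than $\|\mathbf s-\mathbf s'\|_\infty$. By subadditivity of the square root,
$$\mathbb E_{Q^{\mathbf s}}\sqrt{R^{\mathbf s}}\le K_1:=\sum_{z\in\mathbb Z^m}\rho^{\|z\|_\infty}<\infty.$$
Hence $Q^{\mathbf s}(R^{\mathbf s}>16K_1^2)\le1/4$.

Call $\mathbf s$ *short* if $s_m-s_1\le\gamma b/K$. For short $\mathbf s$, let $\sigma=\sigma^{\mathbf s}$ be the first $t\ge s_m$ with $\log L_t^{\mathbf s}\ge\gamma b$. Up to time $\sigma$ we have $\log L_t^{\mathbf s}\le\gamma b+K$. From stage $s_1$ on, each increment of $\log L^{\mathbf s}$ has conditional $Q^{\mathbf s}$-mean at least $\iota$. Optional stopping and Markov's inequality give
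$$Q^{\mathbf s}(\sigma>s_1+N_b)\le1/4,\qquad N_b:=4(\gamma b+K)/\iota.$$

For $s_m\le t$, let $\omega_t^{\mathbf s}$ be proportional to $\prod_{u<t}q_{\mathbf s(u)}(w_u)$, normalized to sum to one over all such $\mathbf s$. These weights are $\mathcal F_t$-measurable, and $\omega_t^{\mathbf s}\ge1/R^{\mathbf s}$. By (4.6), the event $\sigma^{\mathbf s}=t$ implies $H_t\ge b$. Therefore
$$\sum_{t\le N+N_b}P^\pi(H_t\ge b)\ \ge\sum_{\mathbf s\text{ short},\ s_1<N}\mathbb E_{Q^{\mathbf s}}\left[\frac{\omega_\sigma^{\mathbf s}}{L_\sigma^{\mathbf s}};\ \sigma\le s_1+N_b\right].$$
Each term on the right is at least $e^{-\gamma b-K}/(32K_1^2)$. There are at least $N(\gamma b/K)^{m-1}/(m-1)!$ terms. Divide by $N$ and let $N\to\infty$. □

*Proof of Theorem 4.2.* Only the upper bound remains. For $\beta>0$, let
$$\xi_u^\beta=\log\big(\phi_\beta^{n_{u+1}}/\phi_\beta^{n_u}\big)$$
if $k$ arms of index at least $\beta$ are played at stage $u$, and let $\xi_u^\beta=-\infty$ otherwise. These variables are bounded above by a constant. For $0<a\le1$, equation (3.2) and Jensen's inequality give
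$$\mathbb E\big[e^{a\xi_u^\beta}\mid\mathcal F_u\big]\le\rho(a,\beta):=\mathbb E\big[(e^{-k\beta}\phi_\beta^w)^a\big]. \tag{4.7}$$
By Lemma 3.3, $\rho(1,\beta)\le1$, with equality only at critical prices. For $a<1$ we have $\rho(a,\beta)<1$, by strict concavity and $P(w=0)>0$. These facts hold for every policy, and for countable $\mathbb X$ as well.

Write $V_l(s,s')=\sum_{s\le u<s'}\xi_u^{\beta_l}$. Under the index policy, the definition of $t_l$ gives
$$\log\phi_{\beta_l}^{n_{t_{l+1}}}=\log\phi_{\beta_l}^{n_{t_l}}+V_l(t_l,t_{l+1}).$$
The functions $\phi_{\beta_l}$ and $\phi_{\beta_{l-1}}$ agree at states of index below $\beta_l$. So (4.1) gives
$$\log\phi_{\beta_l}^{n_{t_l}}\le\log\phi_{\beta_{l-1}}^{n_{t_l}}+k\gamma\bar h.$$
Since $\phi_{\beta_0}=1$ and $\phi_{\beta_d}=f$, we conclude that
$$\gamma H_t\le kd\gamma\bar h+\sum_{l=1}^dV_l(t_l,t_{l+1}). \tag{4.8}$$

If $\beta_l$ is critical, put $\varepsilon_l=0$. Otherwise choose $\varepsilon_l>0$ so small that $e^{(1+\varepsilon_l)V_l(s,\cdot)}$ is a supermartingale. This is possible because $\rho(1,\beta_l)<1$ and the increments are bounded above.

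In both cases, the conditional probability that $V_l(s,\cdot)$ ever enters $[z,z+1)$ is at most $\min\{1,e^{-(1+\varepsilon_l)z}\}$. After the first entry, the probability of being there $u$ stages later is at most $e^{1/2}\rho(\frac12,\beta_l)^u$. Hence, for integer $z$,
$$\sum_{s'\ge s}P\big(\lfloor V_l(s,s')\rfloor=z\mid\mathcal F_s\big)\le K_2e^{-z}\nu_l(z),\qquad\nu_l(z):=\min\{e^z,e^{-\varepsilon_lz}\}. \tag{4.9}$$

Take a union bound in (4.8) over the values of $t_1,\dots,t_d$, and sum over $t<N$. For each value of $t_1$, apply (4.9) successively for $l=d,d-1,\dots,1$. This yields
$$\frac1N\sum_{t<N}P(H_t\ge b)\le K_2^d\sum_{z\ge\gamma b-kd\gamma\bar h-d}e^{-z}\,(\nu_1*\dots*\nu_d)(z).$$

For a noncritical level, $\nu_l$ decays exponentially in both directions. For each of the $m$ critical levels, $\nu_l$ is at most the convolution of $\mathbf 1\{z\ge0\}$ with $e^z\mathbf 1\{z\le0\}$. Thus $(\nu_1*\dots*\nu_d)(z)=O((1+|z|)^{m-1})$, and the upper bound follows. □

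**Remark.** *The classical index can have a decay rate that is an arbitrarily small fraction of $\gamma^*$. Let $k=1$. An arm in state 1 leaves with probability $\mu$ per play and has tax $2/\mu$. An arm in state 2 leaves after one play and has tax 1. A batch consists of two arms in state 2 with probability $1/4$, consists of one arm in state 1 with probability $\lambda>0$, and is otherwise empty.*

*Klimov's rule prefers state 1. An arm in that state blocks the server for $3b$ further stages with probability $(1-\mu)^{3b}$, and meanwhile about $3b/2$ arms arrive in state 2. The decay rate is thus at most $-3\log(1-\mu)$, which tends to zero with $\mu$.*

*On the other hand, at $\gamma=\log2$ and with $z=e^\beta$,*
$$e^{\Lambda}=\tfrac34+\tfrac14\min\{z,2\}^2+\lambda(\phi_\beta(1)-1)\le z-\tfrac14(z-1)+\lambda(\phi_\beta(1)-1).$$
*By (3.4), this is at most $z$ for all $\beta$ once $\lambda$ is small enough. Hence $\gamma^*\ge\log2$.*

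## 5 Extensions and Conjecture

### 5.1 General Lifetimes

With countably many states, indices can approach zero and lifetimes can be heavy-tailed. We handle small indices by a cutoff $\beta_1>0$. An arm is *deferred* from the first time its index is below $\beta_1$, and is *active* until then.

The *index policy with cutoff $\beta_1$* applies $\pi_{\gamma^*}$ to the active arms. If fewer than $k$ arms are active, it also plays the deferred arm that arrived last, if there is one. Arms in the same batch are ordered in a fixed way. Any remaining capacity may be given to other deferred arms.

**Theorem 5.1.** *Let $\mathbb X$ be countable, let $0<\underline h\le h\le\bar h$ on $\mathbb X$, and let Assumption 2.2 hold. There is $c>0$ such that $\underline p^\pi(b)\ge ce^{-\gamma^*b}$ for every policy $\pi$ and every $b\ge1$. For every sufficiently small fixed $\beta_1$, the index policy with cutoff $\beta_1$ satisfies*
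$$\lim_{b\to\infty}\frac1b\log\bar p(b)=-\gamma^*.$$

*Proof.* The lower bound follows from Lemmas 3.3 and 4.3. We prove the upper bound in two steps.

*Step 1: the deferred arms.* Write $\chi=\chi_{\beta_1}$. Let $M_s$ be the product, over the arms in $n_s$, of $\chi(x)$ for active arms and $\bar f$ for deferred arms. We claim that, for small $\beta_1$,
$$\Sigma_N:=\sum_{s<N}\mathbb EM_s=O(N). \tag{5.1}$$
Each $\Sigma_N$ is finite because batches are bounded.

Let $J_s$ indicate that fewer than $k$ active arms are played at stage $s$. Let $D_s$ be the number of deferred arms just after the arrival of $w_s$. Playing an active arm multiplies its expected factor by $e^{-\beta_1}$, and playing a deferred arm cannot increase its factor. Thus
$$\mathbb E[M_{s+1}\mid\mathcal F_s,w_s]\le M_s\chi^{w_s}\big(e^{-k\beta_1}+k\beta_1J_s\big).$$
When $J_s=1$, we have $M_s\chi^{w_s}\le\bar f^{2k+D_s}$. Lemma 3.2(2) then gives
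$$\mathbb EM_{s+1}\le e^{-\delta\beta_1}\mathbb EM_s+k\beta_1\bar f^{2k}\,\mathbb E[J_s\bar f^{D_s}]. \tag{5.2}$$

Draw the paths of all arms in advance. Let $\hat D_r$ count the arms in $n_r$ whose whole path contains a state of $\mathbb X$ with index below $\beta_1$. By the definition of $\chi$,
$$\mathbb E[\bar f^{\hat D_r}\mid\mathcal F_r]\le M_r.$$

Suppose $J_s=1$ and $D_s\ge1$. Then the newest deferred arm is played. If it arrived at stage $r$, every other deferred arm belongs to $n_r$ or to $w_r$, so $D_s\le B+\hat D_r$.

The arms of $w_r$ receive at most $\sum(S-\tau_{\beta_1})$ plays while deferred, where the sum runs over that batch. This sum is independent of $\hat D_r$. Its mean $\eta$ tends to zero with $\beta_1$, since $\mathbb EW<\infty$. Therefore
$$\sum_{s<N}\mathbb E[J_s\bar f^{D_s}]\le N+\bar f^B\eta\,\Sigma_N.$$
Summing (5.2) and using $M_0=1$, we get
$$\big(1-e^{-\delta\beta_1}-k\beta_1\bar f^{2k+B}\eta\big)\Sigma_N\le1+k\beta_1\bar f^{2k}N.$$
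The coefficient on the left is positive for small $\beta_1$. This proves (5.1).

*Step 2: the active arms.* Fix such a $\beta_1$, and fix $a,\varepsilon\in(0,1)$. Choose a grid $\beta_1<\dots<\beta_d$ with $d\ge2$ such that
$$\beta_d\ge\gamma\bar h,\qquad\bar f(1-\beta_{l-1}/\beta_l)\le\varepsilon\quad(2\le l\le d).$$
The grid is used only in the analysis. For $l\ge2$, define $l$-slack times and $t_l$ as in Section 4, counting only active arms. Then (4.1) holds for the active arms.

Let $\Phi_l(s)$ be the product, over the arms in $n_s$, of $\phi_{\beta_l}(x)$ for active arms and $f(x)$ for deferred arms. Then $\Phi_1(s)\le M_s$ and $\Phi_d(t)=e^{\gamma H_t}$. The two factors agree when an arm becomes deferred, and no deferred arm is played at the stages in $[t_l,t)$. Hence
$$\log\Phi_l(t_{l+1})=\log\Phi_l(t_l)+V_l(t_l,t_{l+1}).$$

Let $G_l$ be the total tax of the active arms whose index at time $t_l$ lies in $[\beta_{l-1},\beta_l)$. By (4.1) and Lemma 3.2(1),
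$$\log\Phi_l(t_l)\le\log\Phi_{l-1}(t_l)+k\gamma\bar h+\varepsilon\gamma G_l.$$
The arms counted in $G_l$ are not played again before time $t$. So $\sum_lG_l\le H_t$, and
$$(1-\varepsilon)\gamma H_t\le\log M_{t_2}+kd\gamma\bar h+\sum_{l=2}^dV_l(t_l,t_{l+1}).$$

Multiply by $a$, exponentiate, and sum over the possible values of $t_2\le\dots\le t_d\le t<N$. By (4.7), and since $M_s^a\le M_s$,
$$\sum_{t<N}\mathbb Ee^{a(1-\varepsilon)\gamma H_t}\le\bar f^{kd}\,\Sigma_N\prod_{l=2}^d\frac1{1-\rho(a,\beta_l)}=O(N).$$
Markov's inequality gives $\bar p(b)=O(e^{-a(1-\varepsilon)\gamma b})$. The policy does not depend on $a$ or $\varepsilon$, so we may let $a\uparrow1$ and $\varepsilon\downarrow0$. □

With $h=1$, the tax is the number of jobs in the system. Under Assumption 2.2, formula (3.5) therefore gives the best decay rate of the queue length with $k$ servers. This holds whether job sizes are known, unknown, or gradually revealed during service.

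### 5.2 Bandit Problem

We return to rewards. Suppose a play in state $x$ earns $r(x)>0$, and let $R_t$ be the total reward of the first $t$ stages. The robust value of a policy is
$$\mathcal V_t(\pi)=\inf_Q\big\{\mathbb E_QR_t+\theta I(Q\|P^\pi)\big\}=-\theta\log\mathbb E^\pi e^{-R_t/\theta}.$$

**Corollary 5.2.** *Let $\mathbb X$ be finite, with almost surely finite lifetimes and positive rewards. There are a state-based index policy $\pi^*$ and a constant $C=C(\kappa,r,\theta)$ such that*
$$\mathcal V_t(\pi^*)\ge\mathcal V_t(\pi)-Ck$$
*for all $k$, $t$ and $\pi$, and every arrival process independent of the arms' moves.*

*Proof.* Let $v(x)=\mathbb E_x\exp(-\sum_{u<S}r(X_u)/\theta)$. Then $0<v<1$ on $\mathbb X$ and $v(\partial)=1$. Define a tax problem by
$$\kappa'(x,y)=e^{-r(x)/\theta}\kappa(x,y)\frac{v(y)}{v(x)},\qquad h'=-\theta\log v.$$
The matrix $\kappa'$ is stochastic and has the same support as $\kappa$. For fixed arrivals and any policy, the likelihood ratio telescopes to give
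$$\mathbb E^\pi e^{-R_t/\theta}=\Big(\prod_{s<t}v^{w_s}\Big)\,\mathbb E^\pi_{\kappa'}e^{H'_t/\theta}.$$
Apply (4.2) to $(\kappa',h')$ and integrate over the arrivals. □

### 5.3 Conjecture

Our proofs rest on the identity (2.2). They do not cover state-dependent penalty parameters, or the discounted cumulative tax of [24].

Within the present model, the cutoff in Theorem 5.1 is used only to prove (5.1). By Lemma 3.2(2), small prices are never critical, which suggests that the cutoff can be removed.

**Conjecture 5.3.** *If $h=1$ and Assumption 2.2 holds, the index policy $\pi_{\gamma^*}$ without a cutoff has decay rate $\gamma^*$ on every countable state space.*

## References

[1] R. Atar and A. Biswas. Control of the multiclass G/G/1 queue in the moderate deviation regime. arXiv:1205.0351, 2012.

[2] R. Atar, A. Budhiraja, P. Dupuis, and R. Wu. Robust bounds and optimization at the large deviations scale for queueing models via Rényi divergence. arXiv:2001.02110, 2020.

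[3] R. Atar, A. Goswami, and A. Shwartz. On the risk-sensitive cost for a Markovian multiclass queue with priority. *Electronic Communications in Probability*, 19, 2014.

[4] F. Caro and A. Das Gupta. Robust control of the multi-armed bandit problem. *Annals of Operations Research*, 317, 2022.

[5] A. Cohen and S. Saha. Asymptotic optimality of the generalized $c\mu$ rule under model uncertainty. arXiv:2004.01232, 2020.

[6] S.N. Cohen and T. Treetanthiploet. Gittins' theorem under uncertainty. *Electronic Journal of Probability*, 27, 2022.

[7] E.V. Denardo, H. Park, and U.G. Rothblum. Risk-sensitive and risk-neutral multiarmed bandits. *Mathematics of Operations Research*, 32, 2007.

[8] P. Dupuis and R.S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[9] J.C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41, 1979.

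[10] K.D. Glazebrook and J. Niño-Mora. Parallel scheduling of multiclass M/M/m queues: approximate and heavy-traffic optimization of achievable performance. *Operations Research*, 49, 2001.

[11] A. Harlev, G. Yu, and Z. Scully. A Gittins policy for optimizing tail latency. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 9, 2025.

[12] M.J. Kim and A.E.B. Lim. Robust multiarmed bandit problems. *Management Science*, 62, 2016.

[13] G.P. Klimov. Time-sharing service systems I. *Theory of Probability and Its Applications*, 19, 1974.

[14] P. Nash. A generalized bandit problem. *Journal of the Royal Statistical Society, Series B*, 42, 1980.

[15] R. Righter and J.G. Shanthikumar. Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures. *Probability in the Engineering and Informational Sciences*, 3, 1989.

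[16] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 16, 1968.

[17] Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 4, 2020.

[18] D. Siegmund and B. Yakir. Tail probabilities for the null distribution of scanning statistics. *Bernoulli*, 6, 2000.

[19] A.L. Stolyar and K. Ramanan. Largest weighted delay first scheduling: large deviations and optimality. *Annals of Applied Probability*, 11, 2001.

[20] P.P. Varaiya, J.C. Walrand, and C. Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. *IEEE Transactions on Automatic Control*, 30, 1985.

[21] V.J. Venkataramanan and X. Lin. On the queue-overflow probability of wireless systems: a new approach combining large deviations with Lyapunov functions. *IEEE Transactions on Information Theory*, 59, 2013.

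[22] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

[23] P. Whittle. Arm-acquiring bandits. *Annals of Probability*, 9, 1981.

[24] S. Yu. On robust arm-acquiring bandit problems. REU report, University of Michigan, 2014.
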